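\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Property}
\newcommand{\univ}{\mathcal N}
\newcommand{\epsi}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\marge}[2]{\Delta(#1\mid #2)}
\newcommand{\dt}{\textnormal{\textsc{DT}}\xspace}
\newcommand{\dg}{\textnormal{\textsc{DG}}\xspace}
\newcommand{\alg}{\textnormal{\textsc{Alg}}\xspace}

\title{A Simple Consistent Threshold Algorithm for Size-Constrained Submodular
Maximization in the MapReduce and Adaptive Complexity Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Dey and Kuhnle proved that a threshold procedure for monotone submodular
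functions can have logarithmic adaptivity, linear query complexity, and the
consistency property needed in the MapReduce (MR) model. All of their
parallelizable MR algorithms rest on this theorem. We give a short proof of it
by a different construction: scan a random permutation once, and test each
element against a slightly outdated copy of the solution. Consistency and the
complexity bounds then need no probability. The only estimate required is that
each element passes the test wrongly for at most an $\epsi$ fraction of the time
that it passes rightly. We also derive the three parallelizable MR results from
scratch, with better dependence on $\epsi$ and worst-case query bounds.
\end{abstract}

\section{Introduction}
In size-constrained maximization of a monotone, submodular function (SMCC), one
seeks at most $k$ out of $n$ elements with the largest value. The greedy
algorithm has ratio $1-1/e$ \citep{NWF78}, but it needs all of the data in one
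place, and it makes its $k$ choices one after another.

\textbf{Distributed Algorithms for SMCC.}
The frameworks of \citet{BENW15,BENW16} and \citet{KMFK21} remove the first
obstacle. They split the data at random, run a centralized algorithm on each
part, and pool the results. The centralized algorithm must have the randomized
consistency property (RCP): extra input elements that are ignored one at a time
must also be ignored together.

\textbf{Parallelizable Algorithms for SMCC.}
The adaptive complexity model \citep{BS18} addresses the second obstacle. A basic
tool there is a \emph{threshold procedure}. It collects elements of average gain
about $\tau$ until it has $k$ of them or no element of gain $\tau$ is left. The
usual design alternates between filtering the candidates and searching for a
large random batch that is safe to add.

\textbf{Combining the Two Models.}
The size of that batch depends on the candidates, which makes consistency
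delicate. The procedure of \citet{CDK21} does not have the RCP, as
\citet{CDK24} point out. The central result of the latter paper (Theorem~1
together with Lemma~1) is that some low-adaptive threshold procedure does.
Given a set $X$, it returns a solution $S$ with $|S|\le k$ and an auxiliary set
$R$ with $|R|=O(k)$, in $O(\log(n/\delta)/\epsi^3)$ adaptive rounds. It has the
RCP, and:
\begin{enumerate}\itemsep0pt
\item[1)] its success probability is at least $1-\delta/n$;
\item[2)] its expected number of queries is $O(n/\epsi^3)$;
\item[3)] $f(S)\ge\frac{1-2\epsi}{1+\epsi}\tau|S|$;
\item[4)] if it succeeds with $|S|<k$, each input element has gain below $\tau$
with respect to $S$.
\end{enumerate}
To our knowledge, theirs is the only proof. It obtains consistency from a
four-part induction over three coupled runs. It shows that an iteration filters
many candidates with probability $1/2$, using stochastic domination, the Markov
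and Chernoff inequalities, and a sum over prefix lengths. Termination takes a
second domination and Chernoff argument. The query bound takes a waiting-time
calculation, and the value bound a case analysis of the chosen prefix. This leads
to the question: \textit{can the theorem be proved with no filtering and no
search for a batch?}

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Algorithm & Ratio & MR rounds & Adaptivity & Queries\\
\midrule
\textsc{ThreshSeqMod} & -- & -- & $\epsi^{-3}\log(n/\delta)$ & $\epsi^{-3}n$\\
Theorem~\ref{thm:main} & -- & -- & $\epsi^{-1}\log(n/\delta)$ & $n$\\
\midrule
\textsc{R-DASH} & $\frac12(1-\frac1e-\epsi)$ & 2
  & $\epsi^{-4}\log k\log n$ & $\epsi^{-4}n\log k$\\
Corollary~\ref{cor:mr} & $\frac12(1-\frac1e-\epsi)$ & 2
  & $\epsi^{-2}\log k\log n$ & $\epsi^{-1}n\log k$\\
\midrule
\textsc{G-DASH} & $1-\frac1e-\epsi$ & $O(1/\epsi)$
  & $\epsi^{-5}\log k\log n$ & $\epsi^{-5}n\log k$\\
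Corollary~\ref{cor:mr} & $1-\frac1e-\epsi$ & $O(1/\epsi)$
  & $\epsi^{-3}\log k\log n$ & $\epsi^{-2}n\log k$\\
\midrule
\textsc{T-DASH} & $\frac38-\epsi$ & 2 & $\epsi^{-3}\log n$ & $\epsi^{-4}n\log k$\\
Theorem~\ref{thm:two} & $\frac38-\epsi$ & 2
  & $\epsi^{-1}\log n$ & $\epsi^{-1}n\log k$\\
\bottomrule
\end{tabular}
\caption{The low-adaptive results of \citet{CDK24}, each followed by its
counterpart here. Constant factors are omitted. Within each pair, the admissible
range of $k$ is the same.}\label{table:algs}
\end{table}

\subsection{Contributions}
Theorem~\ref{thm:main} obtains all of the guarantees above from a different
procedure; we do not reanalyze the pseudocode of \citet{CDK24}. The procedure is
the ordinary sequential threshold pass with one change. Gains are measured
against a copy of the solution which, after a short initial stage, is refreshed
only at positions fixed in advance.

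A rejected element leaves no trace, so the procedure is consistent with $R=S$.
The refresh positions are fixed, so there is no progress or termination to prove.
What remains is to show that few elements are accepted because the copy is out of
date. This takes one counting argument (Lemma~\ref{lem:count}) and one
exponential moment (Lemma~\ref{lem:tail}). The whole proof is in
Section~\ref{sec:dt}, and its only outside tool is Markov's inequality.

To confirm that nothing is lost, we then derive the MR results in
Table~\ref{table:algs}. The linear-time algorithm and the large-$k$ framework of
\citet{CDK24} do not depend on the threshold theorem and are not treated here.

\subsection{Organization}
Section~\ref{sec:rcp} proves the main theorem and builds a consistent greedy
algorithm from it. Sections~\ref{sec:mr} and~\ref{sec:two} contain the MR
algorithms.

\subsection{Preliminaries}
Let $f:2^{\univ}\to\mathbb R^+$ be monotone and submodular, with
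$|\univ|=n\ge2$. We assume $f(\emptyset)=0$, since subtracting $f(\emptyset)$
only strengthens our claims. Write $S+x=S\cup\{x\}$,
$f_S(T)=f(S\cup T)-f(S)$ and $\marge xS=f_S(\{x\})$. For all sets $Q$ and $S$,
\begin{equation}\label{eq:sub}
f(Q)\le f(S)+\sum_{x\in Q}\marge xS .
\end{equation}
For an instance of SMCC with $1\le k\le n$, let $O$ be an optimal solution and
$\opt=f(O)$. In asymptotic bounds, $\log k$ stands for $\log(2k)$.

\textbf{MapReduce Model.}
There are $\ell\le\sqrt n$ machines. Each stores $\Psi=\Theta(n/\ell)$ elements
and sends $O(\Psi)$ elements per round. As in earlier work, the data are assigned
at random, so the memory and communication limits are met with high probability:
by the Chernoff bound, a sample of rate $1/\ell$ has more than $2n/\ell$ elements
with probability at most $e^{-n/(3\ell)}$.

\begin{prop}[RCP; \citealp{BENW16,CDK24}]
Fix the random bits $\mathbf q$ of an algorithm that returns a solution $S(X)$
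and an auxiliary set $R(X)$ on input $X$. Let $A,B\subseteq\univ$ be disjoint,
with $R(A+b)=R(A)$ for all $b\in B$. If the run on $A$ succeeds, then so does the
run on $A\cup B$, and $S(A\cup B)=S(A)$.
\end{prop}

Our algorithms return one set $\alg(X)\subseteq X$ and a success flag. Call \alg
\emph{stable} if, for every fixed $\mathbf q$ and all disjoint $A,B$ with
$b\notin\alg(A+b)$ for all $b\in B$, the runs on $A$ and on $A\cup B$ return the
same set and flag. A stable algorithm has the RCP with $R=S$, because
$\alg(A+b)=\alg(A)\subseteq A$ implies $b\notin\alg(A+b)$.

\textbf{Adaptive Complexity.}
An adaptive round is a batch of queries to $f$ that is determined by the answers
to earlier batches. The adaptivity of an algorithm is its number of such rounds.

\subsection{Related Work}
\textbf{Parallelizable Algorithms.}
Threshold procedures based on filtering were given by \citet{FMZ19},
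\citet{BRS19} and \citet{CDK21,CDK24}. The closest precedent for our schedule is
the set cover algorithm of \citet{DDLM24}, which fixes slowly increasing sampling
rates in advance and accepts each sample without resolving conflicts. Its
guarantee holds in expectation, and with high probability after logarithmically
many repetitions, which would exceed our query budget. Processing a random order
in batches also appears in \citet{BFS12} and, with conflicts ignored, in
\citet{PPORRJ15}. The moment computation in Lemma~\ref{lem:tail} is the standard
one behind Chernoff bounds; \citet{KY14} compare two adapted sums in a similar
way.

\textbf{Greedy and MapReduce Algorithms.}
The reductions that follow the main theorem use known ideas.
Section~\ref{sec:dg} is the descending-threshold method of \citet{BV14}, as used
by \citet{CDK21}. Section~\ref{sec:mr} merges into one count the pooling
arguments of \citet{BENW15,BENW16}, \citet{KMFK21} and \citet{CDK24}. It uses the
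greedy vector of \citet{Edm70} in place of the Lov\'asz extension.
Section~\ref{sec:two} is a variant of \textsc{T-DASH} with the threshold
$\opt/(2k)$, as in \citet{LV19}.

\section{Consistent Algorithms with Low Adaptivity}\label{sec:rcp}

\subsection{Delayed Threshold (\dt) Algorithm}\label{sec:dt}
The randomness $\mathbf q$ is a uniformly random ordering $x_1,\dots,x_n$ of
$\univ$. Given $x_1,\dots,x_{i-1}$, each remaining element comes next with
probability
\[ h_i=\frac1{n-i+1}. \]
We regard $h_i$ as the duration of step $i$, and put $H_i=h_1+\dots+h_i$. Divide
the positions $1,\dots,n$ into \emph{blocks}, the maximal intervals on which
$\lfloor\log_{1+\epsi}(nH_i)\rfloor$ is constant. Since $1\le nH_i\le n^2$, there
are at most $1+2\log_{1+\epsi}n$ blocks. Moreover,
\begin{equation}\label{eq:block}
H_i-H_d\le\epsi H_d\qquad\text{whenever $d\le i$ lie in the same block.}
\end{equation}

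\begin{algorithm}[ht]
\caption{Delayed Threshold, $\dt(f,X,k,\delta,\epsi,\tau,\mathbf q)$}
\begin{algorithmic}[1]
\State $S\gets\emptyset$, \ $L\gets\lceil\epsi^{-1}\log_2(n/\delta)\rceil$
\For{$i\gets1$ to $n$}
  \State \textbf{if} $|S|<L$ or $i$ begins a block \textbf{then} $P\gets S$
    \label{line:copy}
  \State \textbf{if} $x_i\in X$, $|S|<k$ and $\marge{x_i}{P}\ge\tau$
    \textbf{then} $S\gets S+x_i$ \label{line:test}
\EndFor
\State \textbf{return} $S$, reporting success iff $f(S)\ge\tau|S|/(1+3\epsi)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $X\subseteq\univ$, $k\ge0$, $\tau>0$, $\epsi\in(0,1/2]$ and
$\delta\in(0,1]$. The algorithm \dt is stable, and so has the RCP with $R=S$. It
returns $S\subseteq X$ with $|S|\le k$ in $O(\log(n/\delta)/\epsi)$ adaptive
rounds, and:
\begin{enumerate}\itemsep0pt
\item[1)] its success probability is at least $1-\delta/n$;
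\item[2)] it makes at most $4|X|+1$ queries;
\item[3)] on success,
$f(S)\ge\frac{\tau|S|}{1+3\epsi}\ge\frac{1-2\epsi}{1+\epsi}\tau|S|$;
\item[4)] if $|S|<k$, then every $x\in X$ has $\marge xS<\tau$.
\end{enumerate}
\end{theorem}

This contains the theorem stated in the introduction. To have 3) on failed runs
too, let such a run return the empty solution while keeping the accepted elements
as $R$; the RCP is unaffected. For $\epsi>1/2$, run \dt with error $1/2$.

\subsubsection{Analysis of Consistency}
\begin{lemma}\label{lem:stable}
\dt is stable.
\end{lemma}
\begin{proof}
Fix $\mathbf q$, and call $(S,P)$ the state. The input set appears only on
Line~\ref{line:test}, which changes nothing unless it accepts an element. Let
$b\in B$. Since the run on $A+b$ does not accept $b$, it passes through the same
states as the run on $A$. Hence $b$ is rejected when offered in the state that
the run on $A$ has at the position of $b$. This is true of every $b\in B$, so by
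induction on $i$ the run on $A\cup B$ also passes through these states. The last
state determines the output and the flag.
\end{proof}

\subsubsection{Analysis of Guarantees}
\textbf{Objective Value.}
Item 3) is the definition of success, together with
$(1-2\epsi)(1+3\epsi)\le1+\epsi$. For 4), suppose that $|S|<k$ at the end. Each
$x\in X\setminus S$ had gain below $\tau$ with respect to a subset $P$ of $S$, so
$\marge xS<\tau$ by submodularity. Elements of $S$ have gain $0$.

\textbf{Query Complexity and Adaptivity.}
Until $L$ elements have been accepted, we carry out the scan as follows. In one
round, test the next $m=\lceil|X|/L\rceil$ elements of $X$. If some pass, accept
the first, discard the answers after it, and resume from there. At most $L$ of
these rounds accept an element, at most $L$ accept none, and at most
$L(m-1)\le|X|$ answers are discarded. Afterwards $P$ changes only when a block
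begins, so each block takes one round. In total there are
$2L+O(\log(n)/\epsi)$ rounds and at most $2|X|$ tests of two queries each. The
flag takes one more query.

\textbf{Success Probability.}
Let $S_i$ and $P_i$ be the values of $S$ and $P$ on reaching
Line~\ref{line:test} in step $i$. They are determined by $x_1,\dots,x_{i-1}$. If
$|S_i|<k$, call an element $x\in X\setminus\{x_1,\dots,x_{i-1}\}$
\[
\text{\emph{good} at step $i$ if }\marge x{S_i}\ge\tau,\qquad
\text{\emph{stale} at step $i$ if }\marge x{P_i}\ge\tau>\marge x{S_i}.
\]
No other element is good or stale. As $P_i\subseteq S_i$, the element $x_i$ is
accepted exactly when it is good or stale at step $i$. Given $x_1,\dots,x_{i-1}$,
these two events have probabilities
\[
g_i=h_i\cdot\#\{x\text{ good at step }i\},\qquad
s_i=h_i\cdot\#\{x\text{ stale at step }i\}.
\]

\begin{lemma}\label{lem:count}
For every ordering, $\sum_i s_i\le\epsi\sum_i g_i$.
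\end{lemma}
\begin{proof}
We compare the contributions of one element $x$ to the two sums. An element that
is not good never becomes good, so $x$ is good exactly at steps $1,\dots,d$, for
some $d\ge0$. If $x$ is never stale, there is nothing to prove. Otherwise, let
$i$ be the last step at which $x$ is stale, and let $j$ begin the block of $i$.
Then $S_j\subseteq P_i$ by Line~\ref{line:copy}, so $x$ is good at step $j$. Thus
$j\le d<i$, and $d$ lies in the block of $i$. Now $x$ contributes $H_d$ to the
sum on the right, and by \eqref{eq:block} at most $H_i-H_d\le\epsi H_d$ to the
sum on the left.
\end{proof}

Let $G$ and $Z$ count the steps $i$ at which $x_i$ is good and stale,
respectively.

\begin{lemma}\label{lem:tail}
With probability at least $1-\delta/n$, we have $Z\le3\epsi G$.
\end{lemma}
\begin{proof}
Let $Y_i$ be $1-\epsi$ if $x_i$ is good at step $i$, $2$ if it is stale, and $1$
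otherwise. Given $x_1,\dots,x_{i-1}$, its mean is $\mu_i=1-\epsi g_i+s_i>0$.
Successive conditioning gives $\E\prod_i(Y_i/\mu_i)=1$. For every ordering,
$\prod_i\mu_i\le\exp\sum_i(s_i-\epsi g_i)\le1$ by Lemma~\ref{lem:count}. Also
$2^{-2\epsi}\le1-\epsi$ on $[0,1/2]$, by convexity. Therefore
\[
\E\bigl[2^{Z-2\epsi G}\bigr]\le\E\prod_iY_i\le\E\prod_i\frac{Y_i}{\mu_i}=1 .
\]
By Markov's inequality, with probability at least $1-\delta/n$,
\[ Z\le2\epsi G+\log_2(n/\delta)\le2\epsi G+\epsi L . \]
Finally, no element is stale while $|S_i|<L$, because then $P_i=S_i$. So either
$Z=0$ or $G\ge L$, and in both cases $Z\le3\epsi G$.
\end{proof}

By monotonicity, $f(S)\ge\tau G$. If $Z\le3\epsi G$, then
$|S|=G+Z\le(1+3\epsi)G$, and \dt succeeds. This gives 1) and completes the proof
of Theorem~\ref{thm:main}.\qed

\subsection{Delayed Greedy (\dg) Algorithm}\label{sec:dg}
Let $\Gamma(X)=\max_{x\in X}f(\{x\})$, with $\Gamma(\emptyset)=0$, and let
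$J=\lceil\ln(2k)/\epsi\rceil$. The randomness of \dg consists of independent
orderings $\mathbf q_0,\dots,\mathbf q_J$.

\begin{algorithm}[ht]
\caption{Delayed Greedy, $\dg(f,X,k,\delta,\epsi,\mathbf q)$}
\begin{algorithmic}[1]
\State $S\gets\emptyset$; \textbf{if} $\Gamma(X)=0$ \textbf{then return} $S$,
  reporting success
\For{$j\gets0$ to $J$}
  \State $\tau_j\gets(1-\epsi)^j\,\Gamma(X)$
  \State $S\gets S\cup\dt(f_S,X,k-|S|,\delta,\epsi,\tau_j,\mathbf q_j)$
\EndFor
\State \textbf{return} $S$, reporting success iff every call succeeded
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:dg}
Let $k\ge1$ and $\epsi\le1/4$. Then \dg is stable. Every successful run has
$f(S)\ge(1-1/e-4\epsi)f(Q)$ for all $Q\subseteq X$ with $|Q|\le k$.
\end{lemma}
\begin{proof}
\textbf{Consistency.}
If $\Gamma(X)>0$, then call $0$ accepts an element by item 4), and that element
has singleton value $\Gamma(X)$. Hence $b\notin\dg(A+b)$ implies
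$\Gamma(A+b)=\Gamma(A)$. If this holds for all $b\in B$, the runs on $A$, on each
$A+b$, and on $A\cup B$ use the same thresholds. By Lemma~\ref{lem:stable},
applied to each $\{b\}$ and to $B$, they agree call by call.

\textbf{Approximation Ratio.}
We may assume that $D=f(Q)-f(S)$ stays positive. If $|S|<k$ before call $j$, then
all gains in $X$ are at most $\tau_j/(1-\epsi)$, by item 4) or, for $j=0$, by the
choice of $\tau_0$. So $D\le k\tau_j/(1-\epsi)$ by \eqref{eq:sub}. If the call
adds $m$ elements, it raises $f(S)$ by at least
$m\tau_j/(1+3\epsi)\ge(1-4\epsi)mD/k$, and so it multiplies $D$ by at most
$e^{-(1-4\epsi)m/k}$. If $|S|=k$ at the end, then
$D\le e^{-1+4\epsi}f(Q)\le(1/e+4\epsi)f(Q)$. Otherwise
$D\le k\tau_J\le\Gamma(X)/2\le f(S)/2$, which gives $f(S)\ge\frac23f(Q)$.
\end{proof}

\section{Pooled Greedy: Low Adaptivity with Constant MR Rounds}\label{sec:mr}
From now on, every call to \dt uses a fresh ordering. A machine need only draw
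the positions of its own elements; the rest of the ordering is used only in the
analysis. List $O$ in any order, and let $w_o\ge0$ be the gain of $o$ with
respect to its predecessors. Writing $w(Q)=\sum_{o\in Q}w_o$, submodularity gives
\begin{equation}\label{eq:w}
w(O)=\opt,\qquad f(Q)\ge w(Q)\quad\text{for all }Q\subseteq O.
\end{equation}

\textbf{Description.}
Algorithm~\ref{alg:pool} grows a pool for $t$ rounds and then solves the instance
on the pool. Each call to \dg has constraint $k$, error $\epsi/5$ and
$\delta=\epsi/(5N)$, where $N=(t\ell+1)(J+1)$ bounds the number of calls to \dt.
A run succeeds if all of these calls do.

\begin{algorithm}[ht]
\caption{Pooled Greedy}\label{alg:pool}
\begin{algorithmic}[1]
\State $C_0\gets\emptyset$
\For{$r\gets1$ to $t$}
  \State Send each element to an independent uniform machine; machine $i$
    receives $X_{r,i}$
  \State Each machine $i$ computes $S_{r,i}\gets\dg(X_{r,i}\cup C_{r-1})$ and
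    broadcasts it
  \State $C_r\gets C_{r-1}\cup\bigcup_iS_{r,i}$
\EndFor
\State Machine $1$ computes $S_{t+1,1}\gets\dg(C_t)$
\State \textbf{return} the best set $V$ among $S_{1,1},\dots,S_{t+1,1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mr}
Let $\epsi\in(0,1/2]$, $1\le t\le\lceil1/\epsi\rceil$ and $k=O(\Psi/(t\ell))$.
Algorithm~\ref{alg:pool} uses $t+1$ MR rounds, $O(t\log k\log n/\epsi^2)$
adaptive rounds, $O(tn\log k/\epsi)$ queries and $O(tn)$ communication. It
succeeds with probability at least $1-1/n$. Even if failed runs are given value
zero,
\[ \E f(V)\ge\frac t{t+1}\Bigl(1-\frac1e-\epsi\Bigr)\opt . \]
\end{theorem}
\begin{proof}
\textbf{Query Complexity and Adaptivity.}
The pool has at most $tk\ell=O(\Psi)$ elements. So in each MR round, the inputs
and the messages have total size $O(n)$. Each machine finds $\Gamma$ and makes
$O(\log k/\epsi)$ calls to \dt. Each call takes $O(\log n/\epsi)$ adaptive
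rounds: if $\epsi\ge1/n$, then $\log(n/\delta)=O(\log n)$, and otherwise the call
makes only $O(n)=O(1/\epsi)$ queries. The bounds follow from
Theorem~\ref{thm:main}. The failure probability is at most
$N\delta/n=\epsi/(5n)$.

\textbf{Approximation Ratio.}
For $r\le t$, let $A_r=X_{r,1}\cup C_{r-1}$. Using the random bits of the run on
$A_r$, define
\[
O_r=\{o\in O: o\in C_{r-1}\text{ or }o\notin\dg(A_r+o)\},
\qquad\text{and let}\quad O_{t+1}=O\cap C_t .
\]
By stability with $B=O_r\setminus A_r$, the runs on $A_r$ and $A_r\cup O_r$ have
the same output and flag. So on success, Lemma~\ref{lem:dg} and \eqref{eq:w} give
$f(S_{r,1})\ge\alpha\,w(O_r)$, where $\alpha=1-1/e-4\epsi/5$. The same holds for
$r=t+1$, since $O_{t+1}\subseteq C_t$.

Fix $o\in O$ and $r\le t$. Given $C_{r-1}$, the input of the machine that
receives $o$ in round $r$ has the same distribution as $A_r+o$. Therefore
\[
\Pr[o\notin O_r]=\Pr[o\in C_r\setminus C_{r-1}]\quad(r\le t),\qquad
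\Pr[o\notin O_{t+1}]=\Pr[o\notin C_t].
\]
These $t+1$ probabilities sum to $1$, so $\sum_r\E\,w(O_r)=t\cdot\opt$. On
success, $f(V)\ge\frac\alpha{t+1}\sum_rw(O_r)$. This lower bound never exceeds
$\opt$, so discarding failed runs lowers its mean by at most
$\frac\epsi{5n}\opt\le\frac t{t+1}\cdot\frac\epsi5\opt$. The theorem follows.
\end{proof}

Take $t=1$, or replace $\epsi$ by $\epsi/2$ and take $t=\lceil2/\epsi\rceil$.
These two choices give the guarantees of \textsc{R-DASH} and \textsc{G-DASH}.

\begin{corollary}\label{cor:mr}
SMCC admits expected ratio $\frac12(1-1/e-\epsi)$ in two MR rounds with $O(n)$
communication if $k=O(\Psi/\ell)$. It admits expected ratio $1-1/e-\epsi$ in
$O(1/\epsi)$ MR rounds with $O(n/\epsi)$ communication if
$k=O(\epsi\Psi/\ell)$. Adaptivity and queries are as in Table~\ref{table:algs}.
\end{corollary}

\section{Pooled Threshold: Two MR Rounds with Logarithmic Adaptivity}
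\label{sec:two}
\textbf{Description.}
Algorithm~\ref{alg:two} tries all relevant thresholds in parallel. Let
$\eta=\epsi/2$, and let $\mathcal T(X)$ be the set of integer powers of $1+\eta$
in $[\Gamma(X)/(3k),\Gamma(X)]$. Each call to \dt has error $\eta$ and
$\delta=\eta/N$, where $N=(\ell+2)(1+\log_{1+\eta}(3k))$ bounds the number of
calls. A set $S_i^\tau$ that is not computed is taken to be empty.

\begin{algorithm}[ht]
\caption{Pooled Threshold}\label{alg:two}
\begin{algorithmic}[1]
\State Send each element to an independent uniform machine; machine $i$ receives
  $X_i$
\State Independently, send machine $1$ a sample $X_0$ of $\univ$ of rate $1/\ell$
\For{each machine $i\ge1$ and each $\tau\in\mathcal T(X_i)$, in parallel}
  \State $S_i^\tau\gets\dt(f,X_i,k,\tau)$
\EndFor
\State Send all $S_i^\tau$ and $\Gamma(X_i)$ to machine $1$
\For{each $\tau\in\mathcal T(\univ)$, in parallel on machine $1$}
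  \State $C^\tau\gets\bigcup_{i\ge1}S_i^\tau$, \quad
    $S_0^\tau\gets\dt(f,X_0,k,\tau)$
  \State $T^\tau\gets S_0^\tau\cup\dt(f_{S_0^\tau},C^\tau,k-|S_0^\tau|,\tau)$
\EndFor
\State \textbf{return} the best set $V$ among the $T^\tau$ and $\emptyset$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
Let $\epsi\in(0,1/2]$ and $k\log k=O(\epsi\Psi/\ell)$. Algorithm~\ref{alg:two}
uses two MR rounds, $O(\log n/\epsi)$ adaptive rounds, $O(n\log k/\epsi)$ queries
and $O(n)$ communication. It succeeds with probability at least $1-1/n$, and
$\E f(V)\ge(3/8-\epsi)\opt$ even if failed runs are given value zero.
\end{theorem}
\begin{proof}
\textbf{Query Complexity and Adaptivity.}
Each $\mathcal T(X)$ has $O(\log k/\epsi)$ members, so the sets $S_i^\tau$ have
total size $O(\Psi)$. At most three calls to \dt run in sequence. The bounds
follow as in Theorem~\ref{thm:mr}, and the failure probability is at most
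$\eta/n$.

\textbf{Approximation Ratio.}
Assume $\opt>0$, and let $\tau$ be the largest power of $1+\eta$ with
$2k\tau\le\opt$. Since $\Gamma(\univ)\le\opt\le k\Gamma(\univ)$, we have
$\tau\in\mathcal T(\univ)$. Machine $i$ skips $\tau$ only if $\tau>\Gamma(X_i)$,
in which case its call would have returned $\emptyset$. We drop the superscript
$\tau$.

Let $O_1=\{o\in O:o\notin\dt(f,X_0+o,k,\tau)\}$, with the ordering used for
$S_0$, and let $O_2=O\cap C$. As before, the events $o\notin O_1$ and $o\in O_2$
have the same probability $p_o$. Here they are also independent, so
\[ \Pr[o\in O_1\cup O_2]=1-p_o(1-p_o)\ge3/4 . \]
Put $u_o=\max\{w_o-\tau,0\}$ and $Q=\{o\in O_1\cup O_2:u_o>0\}$. Then
$u(O)\ge\opt-k\tau\ge k\tau$ and $\E\,u(Q)\ge\frac34u(O)$.

Consider a successful run. If $|T|=k$, then $f(T)\ge k\tau/(1+3\eta)$ by item 3).
If $|T|<k$, then each element of $Q$ has gain below $\tau$ with respect to $T$.
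This follows from item 4) for $O_2$, and from stability and item 4) for $O_1$.
Hence $f(T)\ge f(Q)-\tau|Q|\ge u(Q)$ by \eqref{eq:sub} and \eqref{eq:w}. In both
cases,
\[ f(T)\ge\frac{k\tau}{1+3\eta}\cdot\frac{u(Q)}{u(O)} . \]
The right side never exceeds $\opt$, and its mean is at least
$\frac{3\,\opt}{8(1+\eta)(1+3\eta)}\ge(\frac38-\frac32\eta)\opt$. Discarding
failed runs costs at most $\frac\eta2\opt$.
\end{proof}

\section{Discussion and Conclusion}
Much of the work in the earlier proof comes from choosing batch sizes by looking
at the data. Lemma~\ref{lem:count} shows that one schedule of blocks serves every
monotone submodular function and every input set. The initial stage of \dt is
needed only for the high-probability statement: with $L=0$, each element is
tested at most once, and taking expectations in Lemma~\ref{lem:count} already
gives $\E f(S)\ge\tau\,\E|S|/(1+\epsi)$. We have not compared the procedures
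empirically, and filtering may use fewer rounds on easy instances.

\begin{thebibliography}{99}\small
\bibitem[Badanidiyuru and Vondr\'ak(2014)]{BV14}
A.~Badanidiyuru and J.~Vondr\'ak. Fast algorithms for maximizing submodular
functions. \emph{SODA}, 2014.
\bibitem[Balkanski et~al.(2019)]{BRS19}
E.~Balkanski, A.~Rubinstein and Y.~Singer. An optimal approximation for
submodular maximization under a matroid constraint in the adaptive complexity
model. \emph{STOC}, 2019. arXiv:1811.03093.
\bibitem[Balkanski and Singer(2018)]{BS18}
E.~Balkanski and Y.~Singer. The adaptive complexity of maximizing a submodular
function. \emph{STOC}, 2018.
\bibitem[Barbosa et~al.(2015)]{BENW15}
R.~Barbosa, A.~Ene, H.~L.~Nguyen and J.~Ward. The power of randomization:
Distributed submodular maximization on massive datasets. \emph{ICML}, 2015.
\bibitem[Barbosa et~al.(2016)]{BENW16}
R.~Barbosa, A.~Ene, H.~L.~Nguyen and J.~Ward. A new framework for distributed
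submodular maximization. \emph{FOCS}, 2016. arXiv:1507.03719.
\bibitem[Blelloch et~al.(2012)]{BFS12}
G.~Blelloch, J.~Fineman and J.~Shun. Greedy sequential maximal independent set
and matching are parallel on average. \emph{SPAA}, 2012. arXiv:1202.3205.
\bibitem[Chen et~al.(2021)]{CDK21}
Y.~Chen, T.~Dey and A.~Kuhnle. Best of both worlds: Practical and theoretically
optimal submodular maximization in parallel. \emph{NeurIPS}, 2021.
arXiv:2111.07917.
\bibitem[Chen et~al.(2024)]{CDK24}
Y.~Chen, T.~Dey and A.~Kuhnle. Scalable distributed algorithms for
size-constrained submodular maximization in the MapReduce and adaptive complexity
models. \emph{J. Artif. Intell. Res.}, 80:1575--1622, 2024. arXiv:2206.09563.
\bibitem[Dhulipala et~al.(2024)]{DDLM24}
L.~Dhulipala, M.~Dinitz, J.~{\L}\c{a}cki and S.~Mitrovi\'c. Parallel set cover
and hypergraph matching via uniform random sampling. arXiv:2408.13362, 2024.
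\bibitem[Edmonds(1970)]{Edm70}
J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In
\emph{Combinatorial Structures and Their Applications}, 1970.
\bibitem[Fahrbach et~al.(2019)]{FMZ19}
M.~Fahrbach, V.~Mirrokni and M.~Zadimoghaddam. Submodular maximization with
nearly optimal approximation, adaptivity and query complexity. \emph{SODA}, 2019.
arXiv:1807.07889.
\bibitem[Kazemi et~al.(2021)]{KMFK21}
E.~Kazemi, S.~Minaee, M.~Feldman and A.~Karbasi. Regularized submodular
maximization at scale. \emph{ICML}, 2021.
\bibitem[Koufogiannakis and Young(2014)]{KY14}
C.~Koufogiannakis and N.~E.~Young. A nearly linear-time PTAS for explicit
fractional packing and covering linear programs. \emph{Algorithmica}, 70, 2014.
\bibitem[Liu and Vondr\'ak(2019)]{LV19}
P.~Liu and J.~Vondr\'ak. Submodular optimization in the MapReduce model.
\emph{SOSA}, 2019. arXiv:1810.01489.
\bibitem[Nemhauser et~al.(1978)]{NWF78}
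G.~Nemhauser, L.~Wolsey and M.~Fisher. An analysis of approximations for
maximizing submodular set functions~I. \emph{Math. Programming}, 14:265--294,
1978.
\bibitem[Pan et~al.(2015)]{PPORRJ15}
X.~Pan, D.~Papailiopoulos, S.~Oymak, B.~Recht, K.~Ramchandran and M.~I.~Jordan.
Parallel correlation clustering on big graphs. \emph{NIPS}, 2015.
\end{thebibliography}
\end{document}
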